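# A short proof of the oracle inequalities for Gaussian mixture model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maugis and Michel obtained non asymptotic oracle inequalities for a penalized likelihood criterion which selects the number of components and the relevant variables of a Gaussian mixture. Their theorems are proved here without bracketing entropy, chaining or any external model selection theorem. Weights and variances are rounded upwards, means are rounded at random, and Jensen's inequality shows that the expected log-density drops by at most a small constant at every point. One argument covers the four mixture shapes, for ordered and non-ordered variables, and gives the explicit constants $\kappa=18$ and $C=2$.

**Mathematics Subject Classification.** 62H30, 62G07.

**Keywords and phrases.** Model-based clustering, variable selection, penalized likelihood, randomized rounding.

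## Introduction

Clustering with a Gaussian mixture involves two choices: the number of components and the variables on which the components differ. Maugis and Michel [12] make both choices with a penalized likelihood criterion. Their main results (Theorems 2.2 and 2.3 in [12]) bound the Hellinger risk of the selected estimator, for any sample size and any true density.

Their proof rests on a general theorem of Massart [11], which is itself proved by chaining with brackets. To apply it, they reduce the bracketing of mixtures to that of their components, following Genovese and Wasserman [9]. They then build Gaussian brackets for each variance shape, evaluate an entropy integral and count the models of each dimension. The extensions by Cohen and Le Pennec [7], Montuelle *et al.* [13] and Nguyen *et al.* [14] also combine a theorem of this kind with Gaussian brackets.

A more elementary method comes from information theory. For a countable family of densities, Barron and Cover [1] and Li [10] deduce a risk bound from the mean of the square root of the likelihood ratio. Zhang [16] extends it to randomized estimators and combines it with one-sided brackets, and Chérief-Abdellatif and Alquier [6] obtain related bounds for variational posteriors in mixture models. Cohen and Le Pennec [7] note that the method applies when the likelihood is maximized over a discretized model.

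The closest works to the present one are those of Barron *et al.* [2] and Chatterjee and Barron [5], who handle a continuous parameter by comparison with a discrete one. In [5] the comparison uses unbiased random rounding and a Taylor expansion, in well-specified Gaussian models. Both the comparison and the random rounding are borrowed here. According to [4], the thesis of Brinda [3] also treats continuous parameters and has an application to Gaussian mixtures. We have not consulted it, and it may contain a similar estimate for the means.

In this paper, a rounding of Gaussian mixtures is given whose cost in log-density is bounded *uniformly in the observation*. This single inequality controls both the likelihood and the Hellinger loss. It therefore applies to the exact maximum likelihood estimator, with no assumption on the true density, and it yields the penalties of [12].

Section 1 describes the models and states a general selection bound. Section 2 contains the main results and Section 3 a discussion. The complete proof of the oracle inequalities occupies Appendices A and B. Appendix C, which is not used in that proof, recovers the bracketing entropy bound of [12].

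## 1. Principles of the selection procedure

### 1.1. Framework

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent observations with an arbitrary density $s$ on $\mathbb R^Q$. A model is indexed by $m=(K,\mathbf v)$, where $K\ge1$ and $\mathbf v\subset\{1,\dots,Q\}$ has cardinality $\alpha\ge1$. The model $\mathcal S_m$ consists of the mixtures

$$t=\sum_{k=1}^K p_k\,\Phi(\cdot\,|\,\nu_k,\Lambda_k),\qquad p_k>0,\quad \sum_{k=1}^K p_k=1,$$

where $\Phi(\cdot\,|\,\nu,\Lambda)$ is the Gaussian density with mean $\nu$ and variance matrix $\Lambda$. The vector $\nu_k$ has its coordinates in $[-a,a]$ on $\mathbf v$ and vanishes outside $\mathbf v$. The matrix $\Lambda_k$ is block diagonal, with a block $\Sigma_k$ on $\mathbf v$ and a block $\omega^2I_{Q-\alpha}$ outside, where $\omega^2\in[\lambda_-,\lambda_+]\subset(0,\infty)$.

The four collections of [12] are listed below. Here $D=D(K,\alpha)$ is the model dimension, and $c$ is the number of matrix entries needed to write down $\Sigma_1,\dots,\Sigma_K$.

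| Collection | Matrices $\Sigma_k$ | $c$ | $D$ |
|---|---|---|---|
| $[L_kB_k]$ | diagonal | $K\alpha$ | $K+K\alpha+c$ |
| $[L_kC_k]$ | free | $K\alpha(\alpha+1)/2$ | $K+K\alpha+c$ |
| $[LC]$ | all equal | $\alpha(\alpha+1)/2$ | $K+K\alpha+c$ |
| $[LB_k]$ | $\beta B_k$, with $B_k$ diagonal and $\det B_k=1$ | $K\alpha$ | $2K\alpha+1$ |

In the first three collections the eigenvalues of $\Sigma_k$ lie in $[\lambda_-,\lambda_+]$, and we set $\tau_\pm=\lambda_\pm$. In the last one the eigenvalues of $B_k$ lie in $[\lambda_-,\lambda_+]$, which forces $\lambda_+\ge1$, and $\beta\in[\beta_-,\beta_+]\subset(0,\infty)$. We then set $\tau_\pm=\beta_\pm\lambda_\pm$. In every case the spectrum of $\Sigma_k$ lies in $[\tau_-,\tau_+]$, and

$$\frac{\lambda_+}{\lambda_-}\le\frac{\tau_+}{\tau_-},\qquad K+\alpha\le D,\qquad K+K\alpha+c+1\le 2D. \tag{1.1}$$

The parameter bounds enter the proof through the single number

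$$R=6Q^2\,\frac{\tau_++a^2}{\tau_-}\ \ge\ 6Q^2 .$$

### 1.2. Model selection by rounding

Write $\ln_+=\max(\ln,0)$ and

$$d_H(f,g)=\|\sqrt f-\sqrt g\|_2,\qquad \mathrm{KL}(s,\mathcal S)=\inf_{t\in\mathcal S}\int s\ln\frac st,\qquad \gamma_n(t)=-\frac1n\sum_{i=1}^n\ln t(\mathbf y_i).$$

The estimator $\hat s_m$ minimizes $\gamma_n$ over $\mathcal S_m$. The selected index $\hat m$ minimizes

$$\mathrm{crit}(m)=\gamma_n(\hat s_m)+\mathrm{pen}(m)$$

over an index set $\mathcal M$. Ties are broken in any measurable way.

**Definition.** Let $\mathcal S$ be a family of positive densities. A finite set $F$ of positive densities is an *$\eta$-rounding set* for $\mathcal S$ if, for every $t\in\mathcal S$, there is a random element $\tilde t$ of $F$ such that

$$\tilde{\mathbb E}\ln\tilde t(x)\ \ge\ \ln t(x)-\eta\qquad\text{for all }x\in\mathbb R^Q. \tag{1.2}$$

The symbol $\tilde{\mathbb E}$ denotes a finite weighted average over $F$. The set $F$ need not be contained in $\mathcal S$.

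The next statement is a version of the bounds in [2, 10]. It is proved in Appendix A.1.

**Theorem 1.1.** *Let $(\mathcal S_m)_{m\in\mathcal M}$ be a countable collection of families of positive densities, and let $F_m$ be an $\eta_m$-rounding set for $\mathcal S_m$. Suppose that $\sum_m e^{-\rho_m}\le1$ and that, for all $m$,*

$$\mathrm{pen}(m)\ge 2\eta_m+\frac2n\big(\ln|F_m|+\rho_m\big).$$

*If the minimizers $\hat s_m$ and $\hat m$ exist, then for every density $s$,*

$$\mathbb E\big[d_H^2(s,\hat s_{\hat m})\big]\le 2\inf_{m\in\mathcal M}\big\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\big\}. \tag{1.3}$$

## 2. Main results

### 2.1. Rounding result

The following theorem, proved in Appendix B, takes the place of the entropy computations.

**Theorem 2.1.** *In each of the four collections, for every integer $N\ge1$, the model $\mathcal S_m$ has an $(R/N)$-rounding set with at most $\{e(N+1)\}^{2D}$ elements.*

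### 2.2. Ordered variables

Here $\mathcal M$ is the set of pairs $(K,\{1,\dots,\alpha\})$ with $K\ge1$ and $1\le\alpha\le Q$. The constant of [12], given by equations (A.1)–(A.3) of that paper, is

$$\mathcal A=\sqrt\pi+\sqrt{\ln(18\pi e^2)}+\sum_b\sqrt{\ln_+b}.$$

With $\theta=1-2^{-1/4}$, the sum runs over the following values of $b$:

- for $[L_kB_k]$: $\ 9\sqrt2\,Q,\quad 8\lambda_+/\lambda_-,\quad 8a/\sqrt{5\theta\lambda_-}$;
- for $[L_kC_k]$ and $[LC]$: $\ Q^2,\quad 24\sqrt2\,\lambda_+/\lambda_-,\quad 54\sqrt3\,\lambda_+/\lambda_-,\quad 54a/\sqrt{\lambda_-}$;
- for $[LB_k]$: $\ Q,\quad 216\sqrt2\,\lambda_+/\lambda_-,\quad 24\beta_+/\beta_-,\quad 6a/\sqrt{\theta\beta_+}$.

The positive part only serves to keep $\mathcal A$ defined when $a$ is small. These formulas give $\mathcal A\asymp\sqrt{\ln Q}$ as $Q\to\infty$, so the relation printed as $\mathcal A^2=O(\sqrt{\ln Q})$ in [12] has to be read as $\mathcal A=O(\sqrt{\ln Q})$.

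**Theorem 2.2.** *In each of the four collections, suppose that for all $m\in\mathcal M$,*

$$\mathrm{pen}(m)\ge 18\,\frac Dn\left\{1+2\mathcal A^2+\ln\frac1{1\wedge\frac Dn\mathcal A^2}\right\}.$$

*Then the minimizers $\hat s_m$ and $\hat m$ exist, and (1.3) holds for every density $s$.*

This is Theorem 2.2 of [12] with $\kappa=18$ and $C=2$, and without its remainder term $C/n$.

### 2.3. Non-ordered variables

Now $\mathcal M$ contains all the pairs $(K,\mathbf v)$.

**Theorem 2.3.** *In each of the four collections, suppose that for all $m\in\mathcal M$,*

$$\mathrm{pen}(m)\ge 18\,\frac Dn\left\{2\mathcal A^2+\ln\frac1{1\wedge\frac Dn\mathcal A^2}+\frac12\ln\frac{8eQ}{(D-1)\wedge(2Q-1)}\right\}.$$

*Then the minimizers $\hat s_m$ and $\hat m$ exist, and (1.3) holds for every density $s$.*

This is Theorem 2.3 of [12], again with explicit constants and no remainder. The two theorems are proved together in Appendix A.2, under the weaker condition

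$$\mathrm{pen}(m)\ge12\,\frac Dn\left\{\ln R+\ln_+\frac nD\right\}. \tag{2.1}$$

## 3. Discussion

Two features of the problem make the short proof possible. First, the penalties of [12] already contain the logarithm of $n/D$. A grid at a single scale is therefore sufficient, and chaining is unnecessary.

Second, moving the mean of a Gaussian changes its log-density by a term which is unbounded in $x$. Brackets have to dominate this term, but it is linear in the displacement, so unbiased rounding cancels it. As a result the proof of the oracle inequalities computes no Gaussian integral, and the shape of the variance matrices matters only when their entries are counted.

The constants have not been optimized, and they are not meant to replace a data-driven calibration of the penalty. As in [12], the loss is the squared Hellinger distance while the bias is a Kullback–Leibler divergence.

## A. Proofs of the oracle inequalities

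### A.1. Proof of Theorem 1.1

For any positive density $u$, independence gives

$$\mathbb E\,e^{\frac n2\{\gamma_n(s)-\gamma_n(u)\}}=\Big(\int\sqrt{su}\Big)^n=\Big(1-\tfrac12d_H^2(s,u)\Big)^n\le e^{-\frac n2d_H^2(s,u)}.$$

Hence the variable

$$Z=\sum_{m\in\mathcal M}\frac{e^{-\rho_m}}{|F_m|}\sum_{u\in F_m}e^{\frac n2\{d_H^2(s,u)+\gamma_n(s)-\gamma_n(u)\}}$$

satisfies $\mathbb EZ\le1$. Each term is at most $Z$, and $\ln Z\le Z-1$. So almost surely, for all $m$ and all $u\in F_m$,

$$d_H^2(s,u)\le\gamma_n(u)-\gamma_n(s)+\mathrm{pen}(m)-2\eta_m+\tfrac2n(Z-1). \tag{A.1}$$

Fix a sample for which this holds. Let $t\in\mathcal S_m$ and let $\tilde t$ be its rounding. Evaluating (1.2) at the observations gives $\tilde{\mathbb E}\gamma_n(\tilde t)\le\gamma_n(t)+\eta_m$. By Jensen's inequality, (1.2) also gives $\tilde{\mathbb E}\sqrt{\tilde t}\ge e^{-\eta_m/2}\sqrt t$, whence

$$\tilde{\mathbb E}\,d_H^2(t,\tilde t)=2-2\int\sqrt t\ \tilde{\mathbb E}\sqrt{\tilde t}\le2-2e^{-\eta_m/2}\le\eta_m .$$

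The triangle inequality and (A.1) with $u=\tilde t$ now yield

$$\tfrac12d_H^2(s,t)\le\tilde{\mathbb E}\,d_H^2(s,\tilde t)+\tilde{\mathbb E}\,d_H^2(t,\tilde t)\le\gamma_n(t)+\mathrm{pen}(m)-\gamma_n(s)+\tfrac2n(Z-1).$$

This holds for all $m$ and $t\in\mathcal S_m$ simultaneously, and the right-hand side is smallest at $(\hat m,\hat s_{\hat m})$. Thus $\frac12d_H^2(s,\hat s_{\hat m})$ is at most the right-hand side at any fixed pair $(m,t)$. The expectation of the latter is at most $\int s\ln(s/t)+\mathrm{pen}(m)$. Taking the infimum over $(m,t)$ proves (1.3). ∎

### A.2. Proof of Theorems 2.2 and 2.3

Put $H=\ln R+\ln_+(n/D)$, so that $H\ge1$.

*Both penalties satisfy (2.1).* Drop the cross terms in $\mathcal A^2$, and recall that $\lambda_+\ge1$ for $[LB_k]$. In all four collections this gives

$$\mathcal A^2\ge\pi+\ln Q+\ln\frac{\tau_+}{\tau_-}+\ln_+\frac a{\sqrt{\tau_+}}\ge\frac12\ln R,$$

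where the last step uses $R\le12Q^2(\tau_+/\tau_-)\max(1,a^2/\tau_+)$. Since $0\le\ln\mathcal A^2\le\mathcal A^2$,

$$H\le3\mathcal A^2+\ln_+\frac n{D\mathcal A^2}\le\frac32\left\{2\mathcal A^2+\ln\frac1{1\wedge\frac Dn\mathcal A^2}\right\}.$$

The remaining term in each penalty is positive, so (2.1) follows.

*The minimizers exist.* Allowing zero weights does not enlarge $\mathcal S_m$: a component of weight zero can be replaced by a copy of one of positive weight, and that weight shared. Thus $\gamma_n$ is minimized over a compact parameter set on which it is continuous, and $\hat s_m$ exists.

The densities of all the models have a common upper bound, and $\mathrm{pen}(m)\ge K/n$. So $\mathrm{crit}(m)\to\infty$ as $K\to\infty$. There are finitely many models for each $K$, hence $\hat m$ exists.

*Theorem 1.1 applies.* Take $N=\lceil Rn/D\rceil$ in Theorem 2.1. As $R\ge 6>2e$, we have $e(N+1)\le R^2\max(1,n/D)$. Therefore

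$$\eta_m\le D/n,\qquad \ln|F_m|\le4DH.$$

Take $\rho_m=D\ln(2Q)\le DH$. There are at most $Q^\alpha$ subsets of size $\alpha$, and $D\ge K+\alpha$. So in both the ordered and the non-ordered case,

$$\sum_me^{-\rho_m}\le\sum_{K\ge1}\sum_{\alpha\ge1}Q^\alpha(2Q)^{-K-\alpha}\le1.$$

Finally, $2\eta_m+\frac2n(\ln|F_m|+\rho_m)\le12DH/n\le\mathrm{pen}(m)$ by (2.1). ∎

## B. Tool: rounding of Gaussian mixtures

This appendix proves Theorem 2.1. Let $\preceq$ denote the usual order on symmetric matrices, and set

$$\delta=\frac R{3QN}=\frac{2Q(\tau_++a^2)}{N\tau_-}. \tag{B.1}$$

Given $t\in\mathcal S_m$, the mixture $\tilde t=\sum_k\tilde p_k\Phi(\cdot\,|\,\tilde\nu_k,\tilde\Lambda_k)$ is built in three steps.

**Weights.** Let $j_k=\lceil KNp_k\rceil$ and $\tilde p_k=j_k/\sum_lj_l$. Since $\sum_lj_l\le K(N+1)$,

$$\tilde p_k\ge\frac N{N+1}\,p_k\ge e^{-1/N}p_k .$$

The partial sums of the $j_k$ form a $K$-element subset of $\{1,\dots,K(N+1)\}$. So the number of outcomes is at most $\binom{K(N+1)}K\le\{e(N+1)\}^K$.

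**Variances.** Round each of the $c$ entries to the nearest point of the regular grid with $N+1$ points on $[-\tau_+,\tau_+]$. This changes $\Sigma_k$ by a symmetric matrix with entries at most $\tau_+/N$ in absolute value, hence with operator norm at most $\alpha\tau_+/N$. Adding $(\alpha\tau_+/N)I_\alpha$ gives a matrix $\tilde\Sigma_k$ such that

$$\Sigma_k\preceq\tilde\Sigma_k\preceq\Sigma_k+\frac{2\alpha\tau_+}NI_\alpha\preceq(1+\delta)\Sigma_k.$$

Round $\omega^2$ up to a multiple of $\lambda_+/N$. By (1.1), the resulting block matrices satisfy

$$\Lambda_k\preceq\tilde\Lambda_k\preceq(1+\delta)\Lambda_k. \tag{B.2}$$

**Means.** Take the regular grid with $N+1$ points on $[-a,a]$. Move each coordinate of $\nu_k$ indexed by $\mathbf v$ at random to one of the two grid points enclosing it, with the probabilities that preserve its mean. The error $\xi_k=\tilde\nu_k-\nu_k$ vanishes outside $\mathbf v$, and

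$$\tilde{\mathbb E}\,\xi_k=0,\qquad\tilde{\mathbb E}\,\xi_k'\Lambda_k^{-1}\xi_k\le\frac{Qa^2}{\tau_-N^2}.$$

Altogether, $\tilde t$ belongs to a fixed set of at most $\{e(N+1)\}^K(N+1)^{K\alpha+c+1}$ densities. By (1.1) this number is at most $\{e(N+1)\}^{2D}$.

It remains to check (1.2). Fix $x$ and write $f_k=p_k\Phi(x|\nu_k,\Lambda_k)$ and $\tilde f_k=\tilde p_k\Phi(x|\tilde\nu_k,\tilde\Lambda_k)$. By (B.2), $\det\tilde\Lambda_k\le e^{Q\delta}\det\Lambda_k$ and $\tilde\Lambda_k^{-1}\preceq\Lambda_k^{-1}$. Expanding the quadratic form gives

$$\ln\frac{\tilde f_k}{f_k}\ge-\frac1N-\frac{Q\delta}2+\xi_k'\Lambda_k^{-1}(x-\nu_k)-\frac12\xi_k'\Lambda_k^{-1}\xi_k .$$

The only term on the right which depends on $x$ has mean zero. Hence

$$\tilde{\mathbb E}\ln\frac{\tilde f_k}{f_k}\ge-\frac1N-\frac R{6N}-\frac{Qa^2}{2\tau_-N^2}\ge-\frac RN .$$

The numbers $w_k=f_k/t(x)$ are not random and sum to one. By concavity of the logarithm, as in the analysis of the EM algorithm [8],

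$$\tilde{\mathbb E}\ln\frac{\tilde t(x)}{t(x)}=\tilde{\mathbb E}\ln\sum_kw_k\frac{\tilde f_k}{f_k}\ge\sum_kw_k\,\tilde{\mathbb E}\ln\frac{\tilde f_k}{f_k}\ge-\frac RN .$$

This proves Theorem 2.1 and completes the proof of the oracle inequalities. ∎

## C. Complement: the bracketing entropy

The entropy bound of [12] (Theorem 2.1 there) was not needed above. Since it has other uses, a direct proof for all four collections is included. It follows the usual envelope argument for Lipschitz families (see Section 2.7.4 in [15]), with the square-root coordinates of [9] for the weights.

Let $\mathcal H_{[.]}(\varepsilon,\mathcal S,d_H)$ be the logarithm of the least number of brackets $[l,u]$ with $d_H(l,u)\le\varepsilon$ which cover $\mathcal S$.

**Proposition C.1.** *In each of the four collections, for $0<\varepsilon\le1$,*

$$\mathcal H_{[.]}(\varepsilon,\mathcal S_m,d_H)\le D\ln(66R)+D\ln(1/\varepsilon).$$

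*Proof.* Take $N=\lceil23R/\varepsilon\rceil$ and $\delta$ as in (B.1), so that $1/N\le\delta\le\varepsilon/(69Q)$. We split the parameter set into cells and cover each cell with one bracket.

*Cells.* Apart from the weights there are $D-K+1$ parameters: the mean coordinates in $[-a,a]$, the variance $\omega^2\in[0,\lambda_+]$, and the $c$ entries in $[-\tau_+,\tau_+]$. For $[LB_k]$ the entries are replaced by $\beta\in[0,\beta_+]$ and the first $\alpha-1$ diagonal entries of each $B_k$, in $[0,\lambda_+]$. Cut each of these ranges into $N$ equal intervals.

Classify the weights by $J=(\lfloor N\sqrt{Kp_k}\rfloor)_{k\le K}$. Two values of $J$ cannot differ by a nonzero multiple of $\mathbf 1=(1,\dots,1)$, since one probability vector cannot exceed another in every coordinate. So $J$ is determined by $J-(\min_kJ_k)\mathbf 1$. This is a nonnegative integer vector with a zero coordinate, and its sum is at most $NK$ by the Cauchy–Schwarz inequality. The number of such vectors is at most

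$$K\binom{NK+K-1}{K-1}=\frac K{N+1}\binom{K(N+1)}K\le e^{2K}(N+1)^{K-1}.$$

As $2K\le D$, there are at most $\{e(N+1)\}^D\le(66R/\varepsilon)^D$ cells.

*Variation in a cell.* Fix a mixture $\bar t\in\mathcal S_m$ in a nonempty cell, and let $t$ be any mixture in the same cell. Then

$$|\sqrt{p_k}-\sqrt{\bar p_k}|\le\frac\delta{\sqrt K},\qquad\bar\Lambda_k\preceq e^\delta\Lambda_k,\qquad\|\bar\Lambda_k^{-1/2}(\nu_k-\bar\nu_k)\|\le\frac{2a\sqrt Q}{N\sqrt{\tau_-}}\le\delta,$$

and the same holds with $t$ and $\bar t$ exchanged. The middle inequality comes from $|\omega^2-\bar\omega^2|\le\lambda_+/N$ and, in the first three collections, from $\|\Sigma_k-\bar\Sigma_k\|\le2\alpha\tau_+/N$. For $[LB_k]$, the constraint $\det B_k=1$ shows that the logarithms of corresponding diagonal entries of $\Sigma_k$ and $\bar\Sigma_k$ differ by at most $\{\beta_+/\beta_-+(\alpha-1)\lambda_+/\lambda_-\}/N\le\delta$.

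Let $r=\|\Lambda_k^{-1/2}(x-\nu_k)\|$, and define $\bar r$ likewise. Then $r^2\le e^\delta(\bar r+\delta)^2\le e^{2\delta}(\bar r^2+\delta)$, so that $1+r^2\le e^{3\delta}(1+\bar r^2)$. Together with the symmetric inequality, this gives $|r^2-\bar r^2|\le4\delta(1+\bar r^2)$. With $W=Q+\bar r^2$, the $k$th Gaussian components of $t$ and $\bar t$ thus satisfy

$$|\ln\Phi_k-\ln\bar\Phi_k|\le Q\delta/2+2\delta(1+\bar r^2)\le4\delta W.$$

Using $2\delta\le1/(16Q)$ and $W\le6Qe^{W/(16Q)}$, we get

$$\begin{aligned}\Big|\sqrt{p_k\Phi_k}-\sqrt{\bar p_k\bar\Phi_k}\Big|&\le(K^{-1/2}+\sqrt{\bar p_k})\,2\delta We^{2\delta W}\sqrt{\bar\Phi_k}\\&\le12Q\delta\,(K^{-1/2}+\sqrt{\bar p_k})\,e^{W/(8Q)}\sqrt{\bar\Phi_k}\ =:\ G_k.\end{aligned}$$

*The bracket.* The triangle inequality in $\mathbb R^K$ gives $|\sqrt t-\sqrt{\bar t}|\le G$, where $G=(\sum_kG_k^2)^{1/2}$ does not depend on $t$. Under $\bar\Phi_k$ the variable $\bar r^2$ has the $\chi^2_Q$ distribution, so

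$$\int e^{W/(4Q)}\bar\Phi_k=e^{1/4}\Big(1-\frac1{2Q}\Big)^{-Q/2}\le2.$$

Since $\sum_k(K^{-1/2}+\sqrt{\bar p_k})^2\le4$, it follows that $\|G\|_2\le34Q\delta\le\varepsilon/2$. The bracket $[(\sqrt{\bar t}-G)_+^2,\ (\sqrt{\bar t}+G)^2]$ therefore contains every mixture of the cell and has width at most $\varepsilon$. ∎
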